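\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}

\title{Removing non-causal artifacts when the treatment\\ has many weak causes of random sign}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a treatment $X$ and a target $Y$ that may share all their hidden causes. The treatment is a function of a linear mixture of bounded, non-degenerate sources plus one further confounding term. The mixing coefficients are drawn independently with mean zero, for instance through random signs. The target may depend on the hidden variables in any way that does not involve these coefficients. We show that a rare event can control only a few sources, so that the others randomize the treatment in the tails of $Y$. For additive light-tailed noise and sufficiently many weak sources, this removes confounding of constant strength without instruments or proxies. For a binary treatment we find the minimax error up to constant factors, for all source strengths and sample sizes at which it is small. With strengths $j^{-\gamma}$, noise tails $\exp(-|u|^p)$ and a bounded further term, the effect is exactly identifiable if and only if $2\gamma+1/p<2$. The optimal rate is then logarithmic. For $1/2<\gamma<1$ we also recover the mechanisms and the graph of a possibly cyclic additive noise model in which all variables are confounded in this way, provided that its solution is stable and its mechanisms grow more slowly than a square root.
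\end{abstract}

\section{Introduction}

The principle of independent mechanisms suggests that a single observational distribution can reveal hidden confounding. Janzing and Sch\"olkopf \cite{JS} made this concrete for the model $X=MZ$, $Y=a^TX+c^TZ$ with $\ell$ hidden sources $Z_j$. For generically oriented $a$ and $c$ and high-dimensional $X$, they estimate one number, the strength of confounding. They also observed that the sources enter the regression exactly as sample points do, which makes confounding look like overfitting.

Subsequent work made the estimate of confounding strength consistent \cite{Rendsburg} and studied regularization as a remedy \cite{Janzing,Vankadara}. This reduces the causal error but does not identify the effect. Non-Gaussianity does not settle the matter either, since a confounded pair in a linear non-Gaussian model still admits several effects \cite{Hoyer,Saleh}. Methods for nonlinear additive models likewise leave confounded pairs unresolved \cite{Maeda}. We therefore ask whether genericity can identify the causal effect itself.

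Our answer builds on the analogy between sources and sample points. A hypothesis described by $J$ bits can overfit only about $J$ sample points. Similarly, a subpopulation of relative size $e^{-J}$ can be atypical in only about $J$ sources. The remaining sources play the role of held-out data. If their signs are generic, they move the treatment regardless of how the subpopulation was defined. We apply this to the individuals with the largest noise in $Y$. Our contributions are as follows.

$\bullet$ We bound from below the probability that a rare subpopulation receives a given treatment (Theorem~\ref{thm:overlap}). The sources must be bounded and not determined by their predecessors, but they may be dependent.

$\bullet$ For $Y=f(X)+G$ we derive an estimator of $f$, up to a constant, with a finite sample guarantee (Theorem~\ref{thm:upper}). The noise $G$ may be any light-tailed function of the hidden variables.

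$\bullet$ For a binary treatment we prove a matching lower bound. This gives a necessary and sufficient condition for exact identifiability (Theorem~\ref{thm:minimax}).

$\bullet$ For polynomially decaying source strengths, and under growth and stability conditions, one formula recovers every mechanism of a fully confounded additive noise model (Theorem~\ref{thm:graph}). It needs no causal order, acyclicity or faithfulness.

The idea of reading an effect off the upper tail of the outcome is due to D'Haultf\oe uille and Maurel \cite{DM}, see also \cite{DMZ}. They study sample selection and \emph{assume} that the selection probability has a suitable limit for large outcomes. Other causal methods based on extremes use heavy tails \cite{Gnecco,LS} or an observed variable that signals extreme confounders \cite{BT}. Here the required tail property is derived from genericity, in a model where the noise of $Y$ may determine the treatment completely.

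The proof of Theorem~\ref{thm:overlap} combines two known devices. Conditioning on a not too rare event changes few coordinates, as in \cite{Raz}. Lower bounds for large deviations follow from steering a process at small entropy cost, as in \cite{DE}. The theorem is also related to results on typical \cite{DF} and rare \cite{GKR} values of random projections.

\section{Model for confounding with many weak sources}

Fix $\sigma\in(0,1)$ and source strengths $w_1\ge w_2\ge\dots\ge0$ with $\sum_jw_j^2\le1$. A model with $\ell$ sources has $w_j=0$ for $j>\ell$. We write $|\cdot|$ for the Euclidean norm.

\begin{Definition}[generic mixing model]\label{def:model}
A population $(\Omega,P)$ carries sources $Z_1,Z_2,\ldots\in[-1,1]$ with
\[
\Var(Z_j\mid Z_1,\dots,Z_{j-1})\ge\sigma^2\quad\text{almost surely},
\]
a random vector $W\in\R^d$, and potential outcomes $Y_x$. Independently of all these, draw a matrix with entries $M_{ij}=w_j\xi_{ij}$, $i\le d$. The $\xi_{ij}\in[-1,1]$ are independent, with mean zero and variance at least $\sigma^2$. For a measurable map $\Phi$, set
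\[
L=W+MZ,\qquad X=\Phi(L),\qquad Y=Y_X .
\]
\end{Definition}

The matrix is drawn once and is never observed. For each $\omega\in\Omega$ the series $MZ$ converges for almost every $M$. By Fubini's theorem it thus converges $P$-almost surely for almost every $M$. The symbols $P$ and $\E$ refer to the population with $M$ fixed, and the law of $Y_x$ is $P(Y\mid do(x))$.

The term $W$ represents confounders that are not generic. It may depend arbitrarily on the sources and on the potential outcomes. Thus ordinary regression can have a constant bias however many sources there are.

Unlike \cite{JS}, we require bounded sources and place the randomness on $M$, so neither model contains the other. For $d=1$ and independent symmetric sources, flipping the sign of $M_{1j}$ has the same effect on their model as flipping that of $c_j$.

A measurable set $\cA$ of treatment values is \emph{reachable} if $\Phi^{-1}(\cA)$ contains an open ball. Constants will depend on $\cA$ only through that ball. The main examples are $X=L$, where every ball is reachable, and $X=\one\{L>0\}$, where both values are.

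The strengths enter through
\[
v_J:=\sum_{j\ge J}w_j^2 .
\]
We call $J$ \emph{regular} if $Jw_J^2\le4v_J$. By \emph{power law strengths} we mean $w_j=w_1j^{-\gamma}$ with $w_1>0$ and $1/2<\gamma<1$. Comparison with an integral then shows that $v_J\asymp J^{1-2\gamma}$ and that every $J$ is regular.

\section{Rare events cannot control the treatment}

We describe a subpopulation by a probability measure $Q\ll P$ and measure its rarity by
\[
\chi(Q):=\log\E\,(dQ/dP)^2 .
\]
Conditioning on an event of probability $\delta$ gives $\chi=\log(1/\delta)$. The Donsker--Varadhan inequality \cite{DE} and Jensen's inequality state, for $h\ge0$, that
\begin{equation}\label{eq:DV}
\E_Qh\le\KL(Q\|P)+\log\E e^h,\qquad \KL(Q\|P)\le\chi(Q).
\end{equation}

\begin{Theorem}[overlap from genericity]\label{thm:overlap}
Let $A\subset\R^d$ be an open ball and $\alpha\in(0,1)$. There are $c,C>0$, depending only on $d,\sigma,A,\alpha$, with the following property. Let $R\ge1$, and let $J$ be regular with $Jv_J\ge CR^2$. Let $Q$ not depend on $M$ and satisfy
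\[
\chi(Q)\le cJ,\qquad \E_Q|W|^2\le R^2 .
\]
Then, with probability at least $1-\alpha$ over $M$,
\[
Q(L\in A)\ge\exp(-CR^2/v_J).
\]
\end{Theorem}

We prove this in the appendix. The bound is the one we would get if $L$ contained independent Gaussian noise of variance $v_J$, although no independent noise need exist. For instance, take $W=0$ and sources with values $\pm1$. Then $G=\sum_j4^{-j}Z_j$ determines all sources and hence $X$. The theorem nevertheless applies to conditioning on $G$ lying in any fixed interval that is not too rare.

A first consequence needs no assumption on how $Y$ is generated.

\begin{Corollary}[rare outcomes]\label{cor:rare}
Assume power law strengths, bounded $W$, and that $\{x\}$ is reachable. For each $\alpha\in(0,1)$ there is a $C$ such that every fixed set $B$ with $\delta:=P(Y\in B\mid do(x))>0$ satisfies
\[
\delta\,\exp\!\big(-C(1+\log(1/\delta))^{2\gamma-1}\big)\le P(Y\in B,\,X=x)\le\delta
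\]
with probability at least $1-\alpha$ over $M$.
\end{Corollary}

\begin{proof}
The middle term equals $\delta\,Q(X=x)$ for $Q=P(\cdot\mid Y_x\in B)$. Apply Theorem~\ref{thm:overlap} with $J=\lceil C'(1+\log(1/\delta))\rceil$. Its conditions hold for large $C'$, because $Jv_J\to\infty$.
\end{proof}

Since $2\gamma-1<1$, the observed probability is $\delta^{1+o(1)}$. On a logarithmic scale, observation and intervention thus agree on rare outcomes.

\section{Estimating the causal effect}

When the effect is additive, it can be read off from rare outcomes.

\begin{Definition}[additive model]\label{def:add}
Let $1<p<\infty$, $2\le q\le\infty$ and $K\ge4$. In Definition~\ref{def:model}, assume $Y_x=f(x)+G$ with
\[
\E\exp|G/K|^p\le2,\qquad \E\exp|W/K|^q\le2 .
\]
For $q=\infty$ the second condition means $|W|\le K$. Set
\[
\kappa:=1-1/p-2/q .
\]
\end{Definition}

The dependence between $G$, $W$ and $Z$ remains arbitrary. Given $n$ independent observations $(X^i,Y^i)$, define the soft maximum of $Y$ over a set of treatments by
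\begin{equation}\label{eq:Psi}
\Psi_t(\cA):=\frac1t\log\Big(\frac1n\sum_{i=1}^ne^{tY^i}\one\{X^i\in\cA\}\Big).
\end{equation}
By $n=\infty$ we mean that $P_{X,Y}$ is known and the average is replaced by the expectation. We write $\osc_\cA f:=\sup_\cA f-\inf_\cA f$.

\begin{Theorem}[regression in the tail]\label{thm:upper}
In the additive model, let $\cA_0\ni x_0$ and $\cA_1\ni x_1$ be reachable and let $\alpha\in(0,1)$. There are $\tau,C>0$, depending only on $d,\sigma,K,p,q,\alpha$ and the two balls, with the following property. Let $J\le\log n$ be regular with $J^\kappa v_J\ge C$, and set $t=\tau J^{1-1/p}$. Then
\[
\big|\Psi_t(\cA_1)-\Psi_t(\cA_0)-(f(x_1)-f(x_0))\big|
\le\frac{C}{J^\kappa v_J}+\osc_{\cA_0}f+\osc_{\cA_1}f
\]
with probability at least $1-\alpha$ over $M$ and the sample.
\end{Theorem}

\begin{proof}
Set $N:=J^\kappa v_J$. Then $N\le J^{1-1/p}\le J$, so $J$ is large when $C$ is. Let $c\le1/4$ be valid in Theorem~\ref{thm:overlap} for both balls at level $\alpha/4$. Define
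\[
\Lambda(t):=\log\E e^{tG},\qquad dQ:=e^{tG-\Lambda(t)}dP .
\]
This measure does not depend on $M$.

With $p'=p/(p-1)$, Young's inequality gives $2tG\le|G/K|^p+(2Kt)^{p'}$. Hence $\Lambda(2t)\le\log2+(2Kt)^{p'}$. Jensen's inequality gives $-2\Lambda(t)\le2Kt\le1+(2Kt)^{p'}$. For small $\tau$ and large $J$ we obtain
\[
\chi(Q)=\Lambda(2t)-2\Lambda(t)\le2+2(2K\tau)^{p'}J\le cJ .
\]
For finite $q$, \eqref{eq:DV} yields $\E_Q|W/K|^q\le cJ+\log2\le J$. Thus $\E_Q|W|^2\le R^2$ with $R:=KJ^{1/q}$, and this also holds for $q=\infty$. Moreover, $Jv_J/R^2\ge N/K^2$ is large. By Theorem~\ref{thm:overlap}, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:Qk}
\exp(-C'J^{1-1/p}/N)\le Q(X\in\cA_k)\le1,\qquad k=0,1.
\end{equation}

Fix such an $M$ and let $H_k:=e^{tG}\one\{X\in\cA_k\}$. Then $\E H_k=e^{\Lambda(t)}Q(X\in\cA_k)$. For $N\ge8C'$,
\[
\frac{\E H_k^2}{(\E H_k)^2}\le\exp\big(\chi(Q)+2C'J/N\big)\le e^{J/2}\le\sqrt n .
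\]
By Chebyshev's inequality, both sample means of the $H_k$ lie within a factor $2$ of their expectations, except with probability at most $8/\sqrt n\le8e^{-N/2}\le\alpha/2$. Since $Y=f(X)+G$, \eqref{eq:Qk} then gives
\[
\Big|\Psi_t(\cA_k)-f(x_k)-\frac{\Lambda(t)}t\Big|
\le\osc_{\cA_k}f+\frac{C'}{\tau N}+\frac{\log2}{t}.
\]
We have $t\ge\tau N$, and $\Lambda(t)/t$ cancels in the difference between $k=1$ and $k=0$.
\end{proof}

For power law strengths and a discrete treatment, we can take $J=\lfloor\log n\rfloor$ without knowing $\gamma$. If $\kappa>2\gamma-1$, the error is of order
\begin{equation}\label{eq:rate}
(\log n)^{-(2-2\gamma-1/p-2/q)} .
\end{equation}
The rate becomes polynomial if the noise has an upper endpoint with enough mass near it.

\begin{Corollary}[noise with an endpoint]\label{cor:end}
In the setting of Corollary~\ref{cor:rare}, let $Y_x=f(x)+G$. Assume $G\le g^*$, and $P(G>g^*-\epsilon)\ge\epsilon^k$ for some $k>0$ and all small $\epsilon$. Then, for every $\eta\in(0,1/k)$,
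\[
0\le f(x)+g^*-\max\{Y^i:X^i=x\}\le n^{-1/k+\eta}
\]
with probability tending to one.
\end{Corollary}

\begin{proof}
The first inequality holds because $G\le g^*$. Apply Corollary~\ref{cor:rare} to $B=(f(x)+g^*-n^{-1/k+\eta},\infty)$. For each fixed $\alpha$, it gives $nP(Y\in B,X=x)\ge n^{k\eta-o(1)}\to\infty$. So some observation has $X^i=x$ and $Y^i\in B$ with probability at least $1-\alpha-o(1)$.
\end{proof}

The unknown $g^*$ cancels when two treatments are compared. Under the same condition on $G$, this estimator has the guarantee $n^{-1/k}$ in a randomized experiment.

\section{Optimality and identifiability}

The best choice of $J$ in Theorem~\ref{thm:upper} leads to the quantity
\[
N_n:=\sup_{1\le J\le\log n}J^\kappa v_J,\qquad 3\le n\le\infty .
\]
Regularity is automatic at the optimum. Indeed, let $J$ maximize $J^\kappa v_J$ over a finite range $\{1,\dots,m\}$. Since $\kappa\le1$, comparison with $\lceil J/2\rceil$ gives
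\begin{equation}\label{eq:reg}
(J/2)\,w_J^2\le v_{\lceil J/2\rceil}\le2v_J .
\end{equation}

Consider now the binary treatment $X=\one\{L>0\}$, with $d=1$ and effect $a=f(1)-f(0)$. Fix the strengths, the parameters $\sigma,K,p,q$, and $\alpha\in(0,0.4]$. Let $\epsilon_n$ be the infimum of all $\epsilon$ for which some estimator satisfies $|\hat a-a|\le\epsilon$ with probability at least $1-\alpha$ in every such additive model.

\begin{Theorem}[minimax error]\label{thm:minimax}
There are $c,C>0$, depending only on $\sigma,K,p,q,\alpha$, such that for all strengths and all $3\le n\le\infty$,
\[
\epsilon_n\ge\frac{c}{\max\{1,N_n\}},\qquad\text{and}\qquad
\epsilon_n\le\frac{C}{N_n}\ \text{ if }N_n\ge C .
\]
If $N_\infty=\infty$, one function of $P_{X,Y}$ equals $a$ almost surely in all these models. If $N_\infty<\infty$, there are two models with different effects and the same $P_{X,Y}$, which does not depend on $M$.
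\end{Theorem}

\begin{proof}[Proof of the positive statements]
The upper bound follows from Theorem~\ref{thm:upper} and \eqref{eq:reg}, with $m=\lfloor\log n\rfloor$ for finite $n$ and $m\to\infty$ otherwise. If $N_\infty=\infty$, the same two results provide numbers $t_k$ for which $\Psi_{t_k}(\{1\})-\Psi_{t_k}(\{0\})$ is within $1/k$ of $a$, except with probability $2^{-k}$. These numbers depend only on the fixed parameters. By the Borel--Cantelli lemma, the limit is $a$ almost surely.
\end{proof}

The negative statements are proved in the appendix. The last argument also applies to $X=L$ in any dimension, with balls of radius $1/k$ around rational points. Thus $N_\infty=\infty$ identifies every continuous $f$ up to a constant.

For $\ell$ sources of strength $\ell^{-1/2}$, sub-Gaussian $G$ and bounded $W$, the theorem gives
\[
\epsilon_n\asymp\min\{\ell,\log n\}^{-1/2}
\]
once this minimum is large. With unlimited data, $\ell$ hidden sources are therefore worth the order of $\ell$ randomized observations, even in the presence of a strong non-generic confounder.

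For $w_j\propto j^{-\gamma}$ with any $\gamma>1/2$, the effect is identifiable if and only if
\[
2\gamma+1/p+2/q<2 ,
\]
and then \eqref{eq:rate} is the minimax rate. With sub-Gaussian $G$ and bounded $W$, the threshold lies at $\gamma=3/4$.

\section{Inferring the causal graph}

So far we knew that $Y$ does not cause $X$. Consider instead $d\ge2$ observed variables with
\begin{equation}\label{eq:scm}
V_i=f_i(V_{-i})+U_i,\qquad U=W+MZ ,
\end{equation}
where $V_{-i}$ omits the $i$th coordinate and $W,M,Z$ are as in Definition~\ref{def:model}. The graph has an arrow $k\to i$ if $f_i$ depends on $V_k$. Every source acts on every variable.

We call the system \emph{stable} if the $f_i$ are continuous and $y\mapsto(y_i-f_i(y_{-i}))_{i\le d}$ is a bijection of $\R^d$ with uniformly continuous inverse. Lipschitz mechanisms on an acyclic graph are stable, by forward substitution. Cyclic systems are stable if $(f_1,\dots,f_d)$ is a contraction.

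Let $\Psi_t^i$ be the population version of \eqref{eq:Psi} with $Y=V_i$ and $X=V_{-i}$.

\begin{Theorem}[identification of all mechanisms]\label{thm:graph}
Let \eqref{eq:scm} be stable, with power law strengths and bounded $W$. Fix $i$. Assume for all $k\ne i$ that $f_k(y_{-k})=o(|y_i|^{1/2})$ as $|y_i|\to\infty$ with the other arguments fixed. Then all open balls $\cA_0,\cA_1\subset\R^{d-1}$, with centres $x_0,x_1$, satisfy
\[
\big|\Psi^i_t(\cA_1)-\Psi^i_t(\cA_0)-(f_i(x_1)-f_i(x_0))\big|
\le\osc_{\cA_0}f_i+\osc_{\cA_1}f_i+o(1),
\]
where the last term tends to zero in probability over $M$ as $t\to\infty$.
\end{Theorem}

\begin{proof}
Set $G:=U_i$ and $dQ\propto e^{tG}dP$. Let $\cA$ be a ball with centre $x$ and radius $r$. As in the proof of Theorem~\ref{thm:upper}, it suffices to show for each $\alpha$ that $Q(V_{-i}\in\cA)\ge e^{-o(t)}$ with probability at least $1-2\alpha$.

Let $|W|\le K$ and $t\ge1$. We apply Hoeffding's lemma and the bound $|\xi_{ij}|\le1$ to the $i$th row of $M$, with $\omega$ fixed. Splitting the resulting sum at $j=t^{1/\gamma}$ gives
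\[
\E_M\E e^{2t|G|}\le2\exp\Big(2tK+\sum_j\min\{2tw_j,2t^2w_j^2\}\Big)\le\exp(C_0t^{1/\gamma}).
\]
By Markov's inequality, $\log\E e^{2t|G|}\le C_1t^{1/\gamma}$ with probability at least $1-\alpha$ over this row. Fix such a row. Jensen's inequality and \eqref{eq:DV} yield
\[
\chi(Q)\le2C_1t^{1/\gamma},\qquad \E_Q|G|\le\tfrac32C_1t^{1/\gamma-1}.
\]

For $u\in\R$, let $y(u)$ be the point with $y_{-i}=x$ and $y_i=f_i(x)+u$. It solves \eqref{eq:scm} for the noise values $U_i=u$ and
\[
U_{-i}=T(u):=\big(x_k-f_k(y(u)_{-k})\big)_{k\ne i}.
\]
By stability there is an $r'>0$ such that $|U_{-i}-T(G)|<r'$ implies $|V-y(G)|<r$, and hence $V_{-i}\in\cA$.

For every $\epsilon>0$, continuity and the growth condition give $|T(u)|^2\le\epsilon|u|+C_\epsilon$. So $W':=W_{-i}-T(G)$ satisfies $\E_Q|W'|^2\le R_t^2$ for some deterministic $R_t\ge1$ with $R_t^2=o(t^{1/\gamma-1})$. Neither $Q$ nor $W'$ depends on the other $d-1$ rows of $M$.

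Apply Theorem~\ref{thm:overlap} to these rows, to $W'$, and to the ball of radius $r'$ around $0$. Take $J=\lceil2C_1t^{1/\gamma}/c\rceil$. Then $v_J\asymp t^{1/\gamma-2}$, and $Jv_J\asymp t^{2/\gamma-2}$ exceeds $CR_t^2$ for large $t$. With probability at least $1-\alpha$,
\[
Q(V_{-i}\in\cA)\ge\exp(-CR_t^2/v_J)=e^{-o(t)} .\qedhere
\]
\end{proof}

Suppose the growth condition holds for every $i$, as it does for bounded mechanisms. Letting $t\to\infty$ and then shrinking the balls recovers each $f_i$ up to a constant, and hence the graph. The convergence is almost sure along suitable subsequences, and any two systems admit a common one. Thus $P_V$ almost surely distinguishes two systems whose mechanisms differ by more than constants.

For Lipschitz mechanisms with a known causal order, no growth condition is needed. It holds trivially in the subsystem formed by $V_i$ and its predecessors.

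\section{Discussion}

We have shown that generic mixing of many weak sources can identify nonlinear causal effects although all hidden causes are shared. For a binary treatment, the single quantity $N_n$ describes the combined limits set by the sources and by the sample. The identification formulas also tolerate selection bias. If individuals are recorded with arbitrary probabilities in $[s,1]$, each population difference of soft maxima changes by at most $\log(1/s)/t$.

The results have several limitations. Additivity is what carries the effect from the tail to the whole population, and without it we obtain only statements like Corollary~\ref{cor:rare}. The worst-case rates are logarithmic, and Theorem~\ref{thm:minimax} shows that faster ones need further assumptions, such as that of Corollary~\ref{cor:end}. We have proved optimality only for binary treatments, and we do not know whether the growth condition in Theorem~\ref{thm:graph} is sharp. The constants are not optimized, and we report no experiments.

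\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:overlap}}

Let $A$ have centre $x$ and radius $r$. Write $\xi_j$ for the $j$th column of $(\xi_{ij})$, and set
\[
\theta:=\min\{1/2,\ \alpha r^2/(256d)\},\qquad c:=\alpha\theta\sigma^4/4096 .
\]
The constants $C_1,C_2,\dots$ depend only on $d,\sigma,A,\alpha$. We choose $C$ last, using $J\ge Jv_J\ge CR^2$.

For $j\ge J$, regularity gives $w_j^2\le4v_J/J\le\theta v_J$. Hence there is a finite block $D=\{J,\dots,J'\}$ with
\[
\theta v_J\le v:=\sum_{j\in D}w_j^2\le2\theta v_J .
\]
Split $L=S+T$, where $T:=\sum_{j\in D}w_j\xi_jZ_j$.

\paragraph{Step 1: localizing $S$.}
For each $\omega$ we have $\E_M|S-W|^2\le d$. Thus $\E_Q|S-W|^2\le2d/\alpha$ with probability at least $1-\alpha/2$ over the columns outside $D$. Fix such columns. Markov's inequality then gives $Q(|S|\le C_1R)\ge1/2$.

Cover the ball of radius $C_1R$ by at most $(C_2R)^d$ open balls of radius $r/2$ centred in it. For one centre $s$, the event $F:=\{|S-s|<r/2\}$ has $Q(F)\ge(C_3R)^{-d}$. Set $Q':=Q(\cdot\mid F)$ and $b:=x-s$. Then $|b|\le C_4R$ and, for large $C$,
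\begin{equation}\label{eq:KL}
\KL(Q'\|P)\le\chi(Q')\le cJ+2d\log(C_3R)\le2cJ .
\end{equation}
Neither $Q'$ nor $b$ depends on $(\xi_j)_{j\in D}$. Moreover,
\begin{equation}\label{eq:red}
Q(L\in A)\ge(C_3R)^{-d}\,Q'(|T-b|<r/2).
\end{equation}

\paragraph{Step 2: most sources remain free.}
Let $P_j$ and $Q_j$ be the conditional laws of $Z_j$ given $Z_1,\dots,Z_{j-1}$ under $P$ and $Q'$. Let $\mu_j$ and $s_j^2$ be the mean and variance of $Q_j$. Call $j$ \emph{free} if $s_j^2\ge\sigma^2/2$. This property is a function of the earlier sources.

Suppose $j$ is not free. The function $(z-\mu_j)^2$ takes values in $[0,4]$, and its integrals under $P_j$ and $Q_j$ differ by at least $\sigma^2/2$. The total variation distance is therefore at least $\sigma^2/8$. Pinsker's inequality gives $\KL(Q_j\|P_j)\ge\sigma^4/32$.

By the chain rule for relative entropy and \eqref{eq:KL}, the $Q'$-expected number of non-free indices in $D$ is at most $64cJ/\sigma^4$. Markov's inequality and regularity yield
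\begin{equation}\label{eq:free}
Q'\Big(\sum_{j\in D\text{ not free}}w_j^2>\frac v2\Big)
\le\frac{128\,cJw_J^2}{\sigma^4v}\le\frac{512\,c}{\theta\sigma^4}=\frac\alpha8 .
\end{equation}

For $j\in D$, define recursively $g_j:=1$ if $j$ is free and $\sum_{k\in D,\,k<j}g_kw_k^2<v/2$, and $g_j:=0$ otherwise. Outside the event in \eqref{eq:free}, the sum $\sum_Dg_jw_j^2$ lies in $[v/2,\,v/2+w_J^2]$. For large $C$ we then have
\begin{equation}\label{eq:drift}
\Big|\frac{2b}v\sum_{j\in D}g_jw_j^2-b\Big|\le\frac{2|b|w_J^2}{v}\le\frac{8C_4R}{\theta J}\le\frac r4 .
\end{equation}

\paragraph{Step 3: steering the free sources.}
Let $a_j:=\sum_ib_i\xi_{ij}/\Var(\xi_{ij})$. Then
\[
\E_Ma_j=0,\qquad \E_M[a_j\xi_j]=b,\qquad |a_j|\le C_5R .
\]
Set $\eta_j:=0$ if $g_j=0$, and otherwise
\[
\eta_j(z):=\frac{2w_ja_j}{v}\cdot\frac{z-\mu_j}{s_j^2}.
\]
We have $\int\eta_j\,dQ_j=0$ and, for large $C$,
\[
|\eta_j|\le\frac{8C_5Rw_J}{\sigma^2v}\le\frac{16C_5R}{\sigma^2\theta\sqrt{Jv_J}}\le1 .
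\]
So $(1+\eta_j)\,dQ_j$ is a probability kernel.

For fixed $\xi=(\xi_j)_{j\in D}$, let $Q^\xi$ be the law of $Z_1,\dots,Z_{J'}$ with kernels $Q_j$ for $j<J$ and $(1+\eta_j)\,dQ_j$ for $j\in D$. We also write $Q'$ for the marginal of $Q'$ on these sources. The relative entropy of the $j$th new kernel with respect to $Q_j$ is at most
\[
\int\eta_j^2\,dQ_j\le\frac{8C_5^2R^2w_j^2}{\sigma^2v^2}.
\]
The chain rule gives, for every $\xi$,
\begin{equation}\label{eq:cost}
\KL(Q^\xi\|Q')\le C_6R^2/v .
\end{equation}

\paragraph{Step 4: the steering succeeds.}
Draw $\xi$ from its law and then the sources from $Q^\xi$. Equivalently, draw the sources before $J$ and then $\xi_J,Z_J,\xi_{J+1},Z_{J+1},\dots$ in this order. Each $\xi_j$ is independent of everything drawn earlier.

Because $a_j$ has mean zero, the conditional law of $Z_j$ given all variables of smaller index is $Q_j$. Hence \emph{the sources still have marginal law $Q'$}, and \eqref{eq:free} remains valid in this experiment.

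The conditional mean of $w_j\xi_jZ_j$ given the same past is
\[
w_j\,\E_{\xi_j}\Big[\xi_j\Big(\mu_j+g_j\frac{2w_ja_j}{v}\Big)\Big]=\frac{2b}{v}\,g_jw_j^2 .
\]
Thus $T-(2b/v)\sum_Dg_jw_j^2$ is a sum of martingale differences, with second moment at most $dv\le2d\theta$. Its norm is at least $r/4$ with probability at most $32d\theta/r^2\le\alpha/8$.

Together with \eqref{eq:free} and \eqref{eq:drift}, this shows that $B:=\{|T-b|<r/2\}$ fails with probability at most $\alpha/4$. By Markov's inequality, $Q^\xi(B)\ge1/2$ with probability at least $1-\alpha/2$ over $\xi$.

Fix such a $\xi$. Since $Q^\xi\ll Q'$, we have $Q'(B)>0$. Apply the first inequality in \eqref{eq:DV} to $Q^\xi$ and $Q'$, with $h=\one_B\log(1/Q'(B))$. Using \eqref{eq:cost}, we obtain
\[
\tfrac12\log\big(1/Q'(B)\big)\le C_6R^2/v+\log2 .
\]
We insert this into \eqref{eq:red}. Since $v\ge\theta v_J$, $v_J\le1$ and $R\ge1$, it follows that $Q(L\in A)\ge\exp(-CR^2/v_J)$ for large $C$. The exceptional matrices from Steps 1 and 4 have total probability at most $\alpha$. \qed

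\subsection{Proof of the negative statements in Theorem~\ref{thm:minimax}}

We construct an unconfounded model with positive effect and a confounded model with no effect. In both, the $\xi_{1j}$ are fair signs. The sources are independent, equal to $0$ with probability $\rho:=1-\sigma^2$ and to each of $\pm1$ with probability $\sigma^2/2$. Call their joint law $P_Z$.

\paragraph{The unconfounded model.}
Let $G_0$ have density proportional to $\exp(-|u|^p)$. Choose $k>0$ such that $\E\exp\big((k(|G_0|+1)/K)^p\big)\le2$. Let $W$ be uniform on $[-2,2]$, and let $G_0,W,Z$ be independent. For some $b\in(0,1]$, set
\[
Y=kY',\qquad Y':=bX+G_0 .
\]
This model satisfies Definition~\ref{def:add} and has effect $kb$. The treatment is a fair coin independent of $G_0$, whatever $M$ is. Therefore $\pi(y):=P(X=1\mid Y'=y)$ satisfies
\begin{equation}\label{eq:logit}
\Big|\log\frac{\pi(y)}{1-\pi(y)}\Big|=\big||y|^p-|y-b|^p\big|\le pb(1+|y|)^{p-1}.
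\end{equation}

Define $J(y):=\max\{1,\lfloor c_1|y|^p\rfloor\}$. Since $|Y'|\le|G_0|+1$, dominated convergence provides a $c_1>0$, depending only on $p$ and $\sigma$, with
\begin{equation}\label{eq:small}
\E\big[\one\{J(Y')\ge2\}\,(e/\rho)^{J(Y')}\big]\le1/10 .
\end{equation}
We have $c_1|y|^p\le2J(y)$. So \eqref{eq:logit} is at most $C_1bJ(y)^{1-1/p}$ for some $C_1\ge1$ depending only on $p$ and $\sigma$.

We may assume $N_n<\infty$, and choose $b:=1/(C_1\max\{1,N_n\})$. Whenever $J(y)\le\log n$, the definition of $N_n$ then gives
\begin{equation}\label{eq:h}
\Big|\log\frac{\pi(y)}{1-\pi(y)}\Big|\le h(y):=\frac{J(y)^{2/q}}{v_{J(y)}}\in[1,\infty].
\end{equation}

\paragraph{The confounded model.}
Let $Y'$ have the same marginal law as above. Set $f=0$ and $Y=G=kY'$. The tail condition on $G$ holds by the choice of $k$.

Let $E_J:=\{Z_1=\dots=Z_{J-1}=0\}$. Given $Y'=y$ with $J(y)\ge2$, draw $Z$ from $P_Z(\cdot\mid E_{J(y)})$. These values of $y$ contribute to the law of $Z$ a measure with $P_Z$-density
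\[
\phi(z)=\E\big[\one\{J(Y')\ge2\}\,\rho^{1-J(Y')}\,\one\{z\in E_{J(Y')}\}\big]\le1/10,
\]
by \eqref{eq:small}. Given $Y'=y$ with $J(y)=1$, draw $Z$ from the probability measure $(1-\phi)\,dP_Z/P(J(Y')=1)$. Then $Z$ has marginal law $P_Z$.

All these densities depend only on which sources vanish. Given $Y'=y$ and the set of vanishing sources, the remaining sources are thus independent fair signs, with indices at least $J(y)$. So the conditional law of $MZ$ given $Y'=y$ is symmetric and does not depend on $M$. With $R(y):=2J(y)^{1/q}$, Hoeffding's inequality gives
\[
P\big(MZ\ge R(y)\mid Y'=y\big)\le e^{-2h(y)} .
\]
The choice $W=-R(y)$ therefore makes $P(X=1\mid Y'=y)$ at most $e^{-2h(y)}$. The choice $W=R(y)$ makes it at least $1-e^{-2h(y)}$.

If $J(y)\le\log n$, then \eqref{eq:h} gives
\[
\min\{\pi(y),1-\pi(y)\}\ge\frac1{1+e^{h(y)}}\ge e^{-2h(y)} .
\]
Hence we can randomize between $W=\pm R(y)$, with probabilities that depend only on $y$, so that $P(X=1\mid Y'=y)=\pi(y)$ exactly. For the other $y$, set $W=R(y)$.

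For $q=\infty$ we have $|W|=2\le K$. For finite $q$, the bounds $K\ge4$ and $q\ge2$ together with \eqref{eq:small} give
\[
\E\exp|W/K|^q\le\E e^{J(Y')/4}\le e^{1/4}+1/10<2 .
\]
So this model also satisfies Definition~\ref{def:add}.

\paragraph{Comparison.}
For $n=\infty$, the two models have the same $P_{X,Y}$, and their effects are $kb$ and $0$.

For finite $n\ge3$, the two laws differ only where $J(Y')>\log n$. By \eqref{eq:small}, this event has probability at most $1/(10n)$. The laws of the two samples are thus within total variation distance $1/10$.

In either case, suppose an estimator attains some $\epsilon<kb/2$. The events $|\hat a|\le\epsilon$ and $|\hat a-kb|\le\epsilon$ are disjoint, which forces $1-\alpha\le\alpha+1/10$. This contradicts $\alpha\le0.4$. Hence
\[
\epsilon_n\ge\frac{kb}2=\frac{k}{2C_1\max\{1,N_n\}} .
\]
This completes the proof. \qed

\end{document}
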